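\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oX}{\overline{\mathcal{X}}}
\newcommand{\oY}{\overline{\mathcal{Y}}}
\newcommand{\x}{\mathrm{x}}
\newcommand{\y}{\mathrm{y}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\PO}{PO}
\DeclareMathOperator{\LMO}{LMO}

\title{A Short Convergence Proof for Projection-Free Algorithms\\
for Nonsmooth Stochastic Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
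We revisit the single-loop algorithms of Giang-Tran and Shafiee for nonsmooth stochastic convex-concave saddle-point problems, in which each domain is accessed by linear minimization or by projection. We give a short, self-contained proof of their main theorem, an \emph{anytime} $O(T^{-1/2})$ bound on the strong saddle gap. The proof rests on one observation. Once a plain subgradient step is split off, the rest of the update satisfies the \emph{distance inequality of a projection}, in a space enlarged by one residual vector and up to a small additive error. Checking this takes three inequalities and involves neither the payoff nor the noise. The textbook analysis of projected subgradient descent-ascent then covers all oracle configurations at once, with constants no larger than the original ones. Like the original proof, ours uses monotone parameters, and we show that this condition cannot be dropped.
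\end{abstract}

\section{Introduction}

The analysis of the projected subgradient method needs just one property of the projection: it does not increase the distance to any feasible point. Expanding a square and telescoping then gives an $O(T^{-1/2})$ error after $T$ iterations \cite{zinkevich,nemirovski}. When projections are expensive, one would rather use a linear minimization oracle (LMO), as the Frank-Wolfe algorithm does \cite{jaggi}. The output of an LMO has no such distance property, and nonsmooth LMO-based methods have accordingly come with analyses of their own \cite{thekumparampil,an22,an24}.

We consider the convex-concave problem
\begin{equation}\label{eq:minimax}
\min_{x\in\cX}\ \max_{y\in\cY}\ f(x,y),
\end{equation}
where $f$ may be nonsmooth and is observed through stochastic subgradients. Giang-Tran and Shafiee \cite{gs} recently proposed three single-loop algorithms for \eqref{eq:minimax}. One uses an LMO on both domains, and the other two use a projection oracle (PO) on one of them. Their main result \cite[Theorem~1]{gs} is that all three reduce the strong saddle gap at the rate $O(T^{-1/2})$ without knowing $T$. Its proof develops one regret analysis for the LMO update and another for the PO update, and then combines them according to the oracle configuration. We show that the classical analysis of the PO update is enough, provided that distances are measured in a larger space.

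\subsection{Contributions}

\begin{enumerate}[label=$\diamond$,leftmargin=2em]
\item We write the LMO update of \cite{gs} as a plain subgradient step followed by a correction. We show that the correction satisfies, up to an additive error, the distance inequality of a projection onto $\cX\times\{0\}$ (Proposition~\ref{prop:projection}). The PO update is the case of zero error.

\item We deduce all three parts of \cite[Theorem~1]{gs}, together with the PO-PO baseline, from a single telescoping sum (Theorem~\ref{thm:main}). The algorithms, the assumptions and the gap function are unchanged, and the explicit bounds of \cite{gs} follow as well. The complete proof is in Appendices~\ref{app:projection} and~\ref{app:main} and invokes no external lemma or regret bound.

\item The proofs in \cite{gs} require monotone parameters, although the summary statement in its main text records only their order of growth. We show that the order of growth alone does not even imply convergence (Theorem~\ref{thm:lower}). Monotonicity is therefore part of the theorem, and not a restriction introduced by our proof.
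\end{enumerate}

\subsection{Related Works}

\paragraph{Nonsmooth Projection-Free Minimization.}
Lan \cite{lan} established the optimal $O(\epsilon^{-2})$ LMO complexity, and Thekumparampil et al.\ \cite{thekumparampil} attained it together with the optimal number of subgradients. Asgari and Neely \cite{an22,an24} introduced the scheme on which \cite{gs} builds, where an auxiliary sequence and a feasible sequence are tied by their accumulated difference. Two devices in our proof come from this line of work: the squared norm of that difference serves as a potential, and its final value pays for passing from the auxiliary average to the feasible one. Quadratic potentials of accumulated vectors go back at least to Blackwell \cite{blackwell}. The revised version of \cite{an22} contains a short proof based on two optimistic regret bounds. It treats deterministic minimization with constant parameters and a different, unconstrained auxiliary step, so it does not cover the algorithms considered here.

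\paragraph{LMO-Based Methods for Minimax Problems.}
Single-loop methods for smooth payoffs were studied in \cite{gidel17,boroun,gsh}. For the nonsmooth stochastic setting, the algorithms and the convergence theorem below are due to Giang-Tran and Shafiee \cite{gs}, whose proof is the only earlier one we know. They also establish matching oracle lower bounds. Those are separate results, which we do not revisit.

\paragraph{Infeasible and Approximate Projections.}
The idea of retaining only the distance inequality of a projection appears in the \emph{infeasible projections} of Garber \cite{garber} and Garber and Kretzu \cite{gk}. Aggarwal \cite{aggarwal} uses a feasible version with an additive error. These works enforce the inequality in the original space through an inner loop of oracle calls. Proposition~\ref{prop:projection} adopts their viewpoint, but obtains the inequality from a single LMO call by including the accumulated difference in the distance.

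\paragraph{PO-Based Methods.}
Our telescoping argument is the standard one for projected subgradient methods with decreasing stepsizes \cite{zinkevich}, and its use for saddle-point problems is classical \cite{nedic,nemirovski}. We bound the noise term as in \cite{gs}. The example in Theorem~\ref{thm:lower} builds on the familiar outward spiral of descent-ascent on $f(x,y)=xy$; see, e.g., \cite{gidel18}. Fiez et al.\ \cite{fiez} observed a related failure of time averages in continuous time, with a periodically rescaled payoff.

\subsection{Notation and Outline}

Norms and inner products are Euclidean. Given a compact convex set $\cU$, we write $\LMO_{\cU}(d)$ for any minimizer of $\ip{d}{\cdot}$ on $\cU$, and $\PO_{\cU}(a)$ for the point of $\cU$ nearest to $a$. The optimality condition for $p=\PO_{\cU}(a)$ reads
\begin{equation}\label{eq:optimality}
\ip{p-a}{p-z}\le 0\qquad\text{for all } z\in\cU.
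\end{equation}
Section~\ref{sec:algorithms} recalls the algorithms and states the distance inequality. Section~\ref{sec:convergence} states the convergence theorem and compares the two proofs. Section~\ref{sec:lower} concerns nonmonotone parameters. Proofs and explicit constants are in Appendix~\ref{app:proofs}.

\section{Algorithms}\label{sec:algorithms}

We work under the two assumptions of \cite{gs}.

\begin{assumption}\label{ass:sets}
The sets $\cX\subseteq\oX\subset\R^n$ and $\cY\subseteq\oY\subset\R^m$ are nonempty, compact and convex, with
\[
R_{\cX}:=\max_{x\in\cX,\,v\in\oX}\|x-v\|>0,\qquad
R_{\cY}:=\max_{y\in\cY,\,u\in\oY}\|y-u\|>0.
\]
On $\oX\times\oY$, the payoff $f$ is convex in its first argument and concave in its second.
\end{assumption}

\begin{assumption}\label{ass:oracle}
There are constants $G_\x,G_\y>0$ and a stochastic oracle $\cO_f$ whose answer $(g^\x,g^\y)$ at any $(v,u)\in\oX\times\oY$ has the following properties.
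\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\E[g^\x]$ is a subgradient of $f(\cdot,u)$ at $v$, and $\E[g^\y]$ is a subgradient of $-f(v,\cdot)$ at $u$.
\item $\E\|g^\x\|^2\le G_\x^2$ and $\E\|g^\y\|^2\le G_\y^2$.
\end{enumerate}
\end{assumption}

Subgradients are taken relative to $\oX$ and $\oY$. As usual, these properties hold at each call conditionally on all earlier calls.

The algorithms start from $v_1=x_1\in\cX$, $u_1=y_1\in\cY$, $\lambda_1=0$ and $\mu_1=0$. Iteration $t$ draws $(g_t^\x,g_t^\y)=\cO_f(v_t,u_t)$ and performs one update from each column below. The parameters are positive deterministic sequences.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
& Primal update & Dual update\\
\midrule
LMO & $v_{t+1}=\PO_{\oX}\big(v_t-(\lambda_t+g_t^\x)/\alpha_t\big)$
    & $u_{t+1}=\PO_{\oY}\big(u_t-(\mu_t+g_t^\y)/\beta_t\big)$\\
    & $x_{t+1}=\LMO_{\cX}(-\lambda_t)$
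    & $y_{t+1}=\LMO_{\cY}(-\mu_t)$\\
    & $\lambda_{t+1}=\eta_{t+1}(\lambda_t/\eta_t+v_{t+1}-x_{t+1})$
    & $\mu_{t+1}=\tau_{t+1}(\mu_t/\tau_t+u_{t+1}-y_{t+1})$\\
\midrule
PO  & $v_{t+1}=x_{t+1}=\PO_{\cX}(v_t-\rho_t g_t^\x)$
    & $u_{t+1}=y_{t+1}=\PO_{\cY}(u_t-\gamma_t g_t^\y)$\\
\bottomrule
\end{tabular}
\end{center}

The choice of updates is fixed throughout the run. The configurations LMO-LMO, LMO-PO and PO-LMO are Algorithms 1, 2 and 3 of \cite{gs}, and PO-PO is the projected baseline. The output is $\bar x_T:=\frac1T\sum_{t=1}^Tx_t$ and $\bar y_T:=\frac1T\sum_{t=1}^Ty_t$, and its \emph{strong saddle gap} is
\[
\Gap(\bar x_T,\bar y_T):=\E\Big[\max_{y\in\cY}f(\bar x_T,y)-\min_{x\in\cX}f(x,\bar y_T)\Big].
\]

The two columns differ only in notation, so we concentrate on the primal one. For the PO update, set $\alpha_t:=1/\rho_t$, $\eta_t:=0$ and $\lambda_t:=0$. For either update, define the \emph{plain subgradient step} and the \emph{residual}
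\[
w_t:=v_t-\frac{g_t^\x}{\alpha_t},\qquad s_t:=\sum_{i=1}^t(v_i-x_i).
\]
In both cases $\lambda_t=\eta_ts_t$, and $v_{t+1}$ is the projection of $w_t-\lambda_t/\alpha_t$ onto a convex set containing $\cX$. An iteration thus consists of two moves,
\[
(v_t,s_t)\ \xrightarrow{\ \text{subgradient step}\ }\ (w_t,s_t)\ \xrightarrow{\ \text{correction}\ }\ (v_{t+1},s_{t+1}).
\]
The following proposition contains all that we need to know about the correction.

\begin{proposition}\label{prop:projection}
Suppose Assumption~\ref{ass:sets} holds. For either primal update, every $t\ge1$ and every $x\in\cX$,
\begin{equation}\label{eq:projection}
\alpha_t\|v_{t+1}-x\|^2+\eta_t\|s_{t+1}\|^2\ \le\ \alpha_t\|w_t-x\|^2+\eta_t\|s_t\|^2+\eta_tR_{\cX}^2 .
\end{equation}
\end{proposition}

Give the two components of a pair $(v,s)$ the weights $\alpha_t$ and $\eta_t$. Then \eqref{eq:projection} says that the correction increases the squared distance to any point of $\cX\times\{0\}$ by at most $\eta_tR_{\cX}^2$. The point $v_{t+1}$ may well be farther from $x$ than $w_t$ is. Up to this error, however, the loss is repaid by a shorter residual.

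\section{Convergence Guarantees}\label{sec:convergence}

We can now state the theorem whose proof is the subject of this paper.

\begin{theorem}[Giang-Tran and Shafiee {\cite[Theorem~1]{gs}}]\label{thm:main}
Suppose Assumptions~\ref{ass:sets} and~\ref{ass:oracle} hold. Consider any of the following algorithms, with monotone parameter sequences:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item LMO-LMO with $\alpha_t,\beta_t=\Theta(t^{1/2})$ and $\eta_t,\tau_t=\Theta(t^{-1/2})$;
\item LMO-PO with $\alpha_t=\Theta(t^{1/2})$ and $\eta_t,\gamma_t=\Theta(t^{-1/2})$;
\item PO-LMO with $\beta_t=\Theta(t^{1/2})$ and $\rho_t,\tau_t=\Theta(t^{-1/2})$.
\end{enumerate}
Then, for every $T\ge1$,
\[
\Gap(\bar x_T,\bar y_T)\le O(T^{-1/2}).
\]
The same holds for PO-PO with monotone $\rho_t,\gamma_t=\Theta(t^{-1/2})$.
\end{theorem}

Theorem~\ref{thm:detailed} gives an explicit bound for arbitrary monotone parameters. Replacing $R_{\cX}$ and $R_{\cY}$ there by $2R_{\cX}$ and $2R_{\cY}$ recovers the bounds of \cite[Lemmas~A.2--A.4]{gs}. The factor of two is incidental: \cite{gs} bounds by $2R_{\cX}$ distances that are at most $R_{\cX}$.

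We now compare the proofs. In \cite{gs}, the auxiliary update is treated as one proximal step in the direction $\lambda_t+g_t^\x$ and is analyzed by a three-point lemma. This pairs $g_t^\x$ with $v_{t+1}$, although it was sampled at $v_t$. The proof must therefore carry the movement $\|v_{t+1}-v_t\|^2$, repair the mismatch by Young's inequality, and restore the last subgradient by a second use of that inequality. The PO update receives a separate analysis. The fully projection-free, hybrid and fully projected algorithms then each have their own gap lemma.

In our proof, the subgradient enters the recursion only through the exact expansion of $\|w_t-x\|^2$, where it is already paired with $v_t$. The movement term, the mismatch and the special last step never arise. The two oracles enter only through \eqref{eq:projection}, so there is one recursion and one gap estimate for all configurations. What we retain from \cite{gs} is the expansion of $\|s_{t+1}\|^2$, the noise estimate, and the completion of a square in $\|s_T\|$.

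\section{A Lower Bound for Nonmonotone Parameters}\label{sec:lower}

Monotonicity is a hypothesis of \cite[Propositions~1 and~2]{gs}, and it holds for all schedules in the detailed versions of the main theorem \cite[Theorems~A.1--A.3]{gs}. It is not repeated in the $\Theta$-form of that theorem. The next result shows that it has to be understood there.

\begin{theorem}\label{thm:lower}
Let $\cX=\oX=\cY=\oY=[-1,1]$, $f(x,y)=xy$ and $x_1=y_1=1$, with exact gradients and any deterministic LMO. For each algorithm in Theorem~\ref{thm:main}, there are deterministic parameter sequences of the stated orders, not all monotone, such that
\[
\liminf_{T\to\infty}\ \Gap(\bar x_T,\bar y_T)\ge\frac1{14}.
\]
\end{theorem}

In this example the iterates circle the saddle point, and shorter steps on one side of the circle bias their uniform average. The result plays no role in the proof of Theorem~\ref{thm:main}.

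\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:projection}}\label{app:projection}

\begin{proof}
For every $x\in\cX$,
\begin{align*}
\alpha_t\|v_{t+1}-x\|^2-\alpha_t\|w_t-x\|^2
&\le 2\alpha_t\ip{v_{t+1}-w_t}{v_{t+1}-x}\\
&\le 2\ip{\lambda_t}{x-v_{t+1}}\\
&\le 2\ip{\lambda_t}{x_{t+1}-v_{t+1}}\\
&=\eta_t\big(\|s_t\|^2-\|s_{t+1}\|^2+\|v_{t+1}-x_{t+1}\|^2\big).
\end{align*}
The first line is the convexity of $\|\cdot\|^2$. The second is \eqref{eq:optimality} with $a=w_t-\lambda_t/\alpha_t$. The third is the definition of the LMO, and is trivial for the PO update, where $\lambda_t=0$. The last uses $\lambda_t=\eta_ts_t$ and $s_{t+1}=s_t+v_{t+1}-x_{t+1}$. Since $\|v_{t+1}-x_{t+1}\|\le R_{\cX}$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

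We prove a version with explicit constants. Recall that a primal PO update has $\alpha_t=1/\rho_t$ and $\eta_t=0$. Likewise, a dual PO update has $\beta_t=1/\gamma_t$ and $\tau_t=0$.

\begin{theorem}[Detailed version of Theorem~\ref{thm:main}]\label{thm:detailed}
Suppose Assumptions~\ref{ass:sets} and~\ref{ass:oracle} hold, $\alpha_t,\beta_t$ are nondecreasing, and $\eta_t,\tau_t$ are nonincreasing. Then, in every oracle configuration and for every $T\ge1$, we have $\Gap(\bar x_T,\bar y_T)\le(B_T^\x+B_T^\y)/T$, where
\begin{align*}
B_T^\x&:=\frac{\alpha_TR_{\cX}^2}{2}+\sum_{t=1}^T\frac{G_\x^2}{2\alpha_t}+G_\x R_{\cX}\sqrt T
+\bigg[\frac{G_\x^2}{2\eta_T}+\sum_{t=1}^{T-1}\frac{\eta_tR_{\cX}^2}{2}\bigg],\\
B_T^\y&:=\frac{\beta_TR_{\cY}^2}{2}+\sum_{t=1}^T\frac{G_\y^2}{2\beta_t}+G_\y R_{\cY}\sqrt T
+\bigg[\frac{G_\y^2}{2\tau_T}+\sum_{t=1}^{T-1}\frac{\tau_tR_{\cY}^2}{2}\bigg],
\end{align*}
and the bracket is omitted for a variable that uses the PO update.
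\end{theorem}

Under the hypotheses of Theorem~\ref{thm:main}, each of these terms is $O(\sqrt T)$, because $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$. Hence Theorem~\ref{thm:detailed} implies Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
In the first two steps we write $g_t,G,R$ for $g_t^\x,G_\x,R_{\cX}$.

\medskip\noindent\emph{Step 1: Telescoping.}
Fix $x\in\cX$, and let
\[
\Phi_t:=\alpha_t\big(\|w_t-x\|^2-R^2\big)+\eta_t\|s_t\|^2\quad(t\ge1),\qquad \Phi_0:=0,\qquad\eta_0:=0.
\]
Substituting $w_t=v_t-g_t/\alpha_t$ and expanding the square gives
\begin{align*}
\Phi_t+2\ip{g_t}{v_t-x}-\frac{\|g_t\|^2}{\alpha_t}
&=\alpha_t\underbrace{\big(\|v_t-x\|^2-R^2\big)}_{\le\,0}+\eta_t\|s_t\|^2
\ \le\ \Phi_{t-1}+\eta_{t-1}R^2 .
\end{align*}
For $t=1$, the inequality holds because $s_1=0$. For $t\ge2$, replacing $(\alpha_t,\eta_t)$ by $(\alpha_{t-1},\eta_{t-1})$ can only increase the middle expression, and Proposition~\ref{prop:projection} then applies. Summing over $t\le T$ and using $\Phi_T\ge\eta_T\|s_T\|^2-\alpha_TR^2$, we obtain, on every sample path and for all $x\in\cX$,
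\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\ip{g_t}{v_t-x}+\frac{\eta_T}{2}\|s_T\|^2
\le\frac{\alpha_TR^2}{2}+\sum_{t=1}^T\frac{\|g_t\|^2}{2\alpha_t}+\sum_{t=1}^{T-1}\frac{\eta_tR^2}{2}.
\end{equation}

\medskip\noindent\emph{Step 2: Expectations.}
Let $(\bar g_t^\x,\bar g_t^\y)$ be the mean of the $t$-th oracle answer given the earlier ones, and let $\xi_t:=\bar g_t^\x-g_t$. For all $x\in\cX$,
\begin{equation}\label{eq:noise}
\sum_{t=1}^T\ip{\xi_t}{v_t-x}\le\sum_{t=1}^T\ip{\xi_t}{v_t-x_1}+R\,\Big\|\sum_{t=1}^T\xi_t\Big\|.
\end{equation}
The first term on the right has mean zero, since $v_t$ is determined before the $t$-th call. The second has mean at most $GR\sqrt T$, since the $\xi_t$ are martingale differences and so $\E\|\sum_t\xi_t\|^2=\sum_t\E\|\xi_t\|^2\le TG^2$.

Add \eqref{eq:telescope} and \eqref{eq:noise}, whose right-hand sides do not involve $x$. For the LMO update use $G\|s_T\|\le\frac{\eta_T}{2}\|s_T\|^2+\frac{G^2}{2\eta_T}$, and for the PO update use $s_T=0$. This gives
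\[
\E[A^\x]\le B_T^\x,\qquad\text{where}\quad
A^\x:=\max_{x\in\cX}\sum_{t=1}^T\ip{\bar g_t^\x}{v_t-x}+G_\x\|s_T\|.
\]
So far we have used only the update rule and the second-moment bound. With $r_T:=\sum_{t=1}^T(u_t-y_t)$, the same statement in the dual notation is therefore
\[
\E[A^\y]\le B_T^\y,\qquad\text{where}\quad
A^\y:=\max_{y\in\cY}\sum_{t=1}^T\ip{\bar g_t^\y}{u_t-y}+G_\y\|r_T\|.
\]

\medskip\noindent\emph{Step 3: The gap.}
Fix a sample path and $(x,y)\in\cX\times\cY$. By Assumption~\ref{ass:oracle}, $f(\cdot,y)$ has a subgradient $p$ at $\bar x_T$ with $\|p\|\le G_\x$, and $-f(x,\cdot)$ has a subgradient $q$ at $\bar y_T$ with $\|q\|\le G_\y$. Pass from $f(\bar x_T,y)$ to $f(x,\bar y_T)$ through the values $f(v_t,y)$, $f(v_t,u_t)$ and $f(x,u_t)$. One subgradient inequality for each difference gives
\[
f(\bar x_T,y)-f(x,\bar y_T)\le
\ip{p}{\bar x_T-v_t}+\ip{\bar g_t^\y}{u_t-y}+\ip{\bar g_t^\x}{v_t-x}+\ip{q}{\bar y_T-u_t}.
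\]
Sum over $t\le T$. Since $\sum_t(\bar x_T-v_t)=-s_T$ and $\sum_t(\bar y_T-u_t)=-r_T$, we get
\[
T\big(f(\bar x_T,y)-f(x,\bar y_T)\big)\le A^\x+A^\y .
\]
Maximizing over $(x,y)$ and then taking expectations completes the proof.
\end{proof}

\paragraph{Explicit constants.}
The output $(\bar x_T,\bar y_T)$ does not depend on any parameter of index $T$ or later. For $T\ge2$, we may thus replace $\alpha_T,\eta_T$ by $\alpha_{T-1},\eta_{T-1}$ in $B_T^\x$, which is the indexing that \cite{gs} uses for the LMO update. For the schedules of \cite[Theorems~A.1--A.4]{gs}, with arbitrary $a,b,c>0$, we obtain the following.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For the LMO update with $\alpha_t=a(t+1)^{1/2}$ and $\eta_t=b(t+1)^{-1/2}$, the primal variable contributes at most
\[
\Big(\big(\tfrac a2+b\big)R_{\cX}^2+\big(\tfrac1a+\tfrac1{2b}\big)G_\x^2+G_\x R_{\cX}\Big)\,T^{-1/2}
\]
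to the gap. This equals $4G_\x R_{\cX}T^{-1/2}$ when $a=b=G_\x/R_{\cX}$.
\item For the PO update with $\rho_t=c\,t^{-1/2}$ or $\rho_t=c(t+1)^{-1/2}$, it contributes at most
\[
\Big(\tfrac1{2c}R_{\cX}^2+c\,G_\x^2+G_\x R_{\cX}\Big)\,T^{-1/2}.
\]
This equals $\frac52G_\x R_{\cX}T^{-1/2}$ when $c=R_{\cX}/G_\x$.
\end{enumerate}
The dual contributions have the same form. The corresponding constants in \cite{gs} are $10$ and $5$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $h_t:=(2-v_t)/\sqrt t$ and $\alpha_t=\beta_t:=1/h_t$, so that a PO update has stepsize $h_t$. For each LMO update, take $\eta_t$ or $\tau_t$ equal to $1/(15\sqrt t)$. The run is deterministic, and $v_t\in[-1,1]$ is determined by the parameters of index less than $t$. This recursion therefore defines a fixed numerical sequence with $1\le\sqrt t\,h_t\le3$, and all parameters have the required orders.

Write $z_t:=(v_t,u_t)$, $g_t:=(u_t,-v_t)$ and $e_t:=(\lambda_t,\mu_t)$, where the multiplier of a PO update is zero. Then $z_{t+1}$ is the projection of $z_t-h_t(g_t+e_t)$ onto $[-1,1]^2$. An LMO update returns $x_{t+1}=\operatorname{sign}(s_t)$ whenever $s_t\ne0$, so $|s_t|\le2$ by induction. The same bound holds for the dual residual, and hence $\|e_t\|\le2\sqrt2/(15\sqrt t)\le h_t/5$.

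We claim that $\|z_t\|\ge1$ for all $t$. This is true for $t=1$. If it is true for $t$, then $g_t\perp z_t$, $\|g_t\|=\|z_t\|$ and $h_t\le3$ give
\[
\|z_t-h_t(g_t+e_t)\|\ge\sqrt{1+h_t^2}-h_t^2/5\ge1 .
\]
The projection either fixes this point or sends it to the boundary of the square, which proves the claim.

We now track the bounded quantities $P_t:=\frac12\|z_t-(0,-1)\|^2$ and $Q_t:=v_tu_t$. Projection does not increase the distance to $(0,-1)$, and $\ip{g_t}{z_t-(0,-1)}=-v_t$. Thus $P_{t+1}-P_t\le h_tv_t+O(1/t)$, that is,
\begin{equation}\label{eq:P}
\sqrt t\,(P_{t+1}-P_t)\le2v_t-v_t^2+O(t^{-1/2}).
\end{equation}
Projection can only shorten the move of each coordinate, so there are $\theta_t,\theta_t'\in[0,1]$ with
\[
v_{t+1}-v_t=-\theta_th_t(u_t+\lambda_t),\qquad u_{t+1}-u_t=\theta_t'h_t(v_t-\mu_t).
\]
For large $t$ we can take $\theta_t=1$ whenever $|v_t|\le\frac12$. Then $\theta_tu_t^2\ge1-4v_t^2$: this follows from $\|z_t\|\ge1$ if $|v_t|\le\frac12$, and the right-hand side is negative otherwise. Consequently,
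\begin{equation}\label{eq:Q}
\sqrt t\,(Q_{t+1}-Q_t)=(2-v_t)\big(\theta_t'v_t^2-\theta_tu_t^2\big)+O(t^{-1/2})\le7v_t^2-1+O(t^{-1/2}).
\end{equation}
With $H_t:=7P_t+Q_t$, inequalities \eqref{eq:P} and \eqref{eq:Q} give
\[
\sqrt t\,(H_{t+1}-H_t)\le14v_t-1+O(t^{-1/2}).
\]
Since $H_t$ is bounded, summation by parts shows that the left-hand sides for $t\le T$ have a sum of absolute value $O(\sqrt T)$. Hence $\frac1T\sum_{t=1}^Tv_t\ge\frac1{14}-O(T^{-1/2})$. Finally, $\bar x_T=\frac1T\sum_{t=1}^Tv_t-s_T/T$ with $|s_T|\le2$, and $\Gap(\bar x_T,\bar y_T)=|\bar x_T|+|\bar y_T|$. The result follows.
\end{proof}

\end{document}
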